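\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bD}{\mathbf{D}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}\newcommand{\bY}{\mathbf{Y}}\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}\newcommand{\bg}{\mathbf{g}}
\newcommand{\bh}{\mathbf{h}}\newcommand{\bp}{\mathbf{p}}\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}\newcommand{\bw}{\mathbf{w}}\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\bm{\xi}}\newcommand{\beps}{\bm{\epsilon}}\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bSigma}{\bm{\Sigma}}\newcommand{\bPhi}{\bm{\Phi}}
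\newcommand{\bbE}{\mathbb{E}}\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calB}{\mathcal{B}}\newcommand{\calE}{\mathcal{E}}\newcommand{\calG}{\mathcal{G}}
\newcommand{\calK}{\mathcal{K}}\newcommand{\calN}{\mathcal{N}}\newcommand{\calS}{\mathcal{S}}
\newcommand{\rmF}{\mathrm{F}}\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Analysis of 1-bit Compressive Sensing with\\
Partial Gaussian Circulant Matrices and Generative Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Liu, Ghosh, Han and Scarlett stated a guarantee for recovering a signal in the range of a generative model from $m$ noisy 1-bit measurements, taken with a randomly signed $m\times n$ partial Gaussian circulant matrix. We give a short proof in which the dependence among the measurements is removed by one resampling step and one application of the Cauchy--Schwarz inequality. Under their hypotheses, we obtain their error bound and success probability whenever $m=\Omega(\log^2 n)$, which always holds in the case of adversarial noise. For smaller $m$, we show that the original statement is false, and the same proof gives it with a correction factor that is optimal.
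\end{abstract}

\section{Introduction}

In 1-bit compressive sensing (CS), a unit vector is to be estimated from the signs of a few linear measurements. If the vector lies in the range of an $L$-Lipschitz generative model with $k$ bounded inputs~\cite{bora}, and the sensing matrix is i.i.d.~Gaussian, then $m$ measurements give an error of roughly $\sqrt{(k\log L)/m}$~\cite{lgts}. A partial circulant matrix is much faster to apply. However, all of its rows are shifts of one random vector, so the observed signs are dependent. This paper gives a simple way to handle that dependence.

\subsection{Related Work}

The correlation-based decoder was analyzed for i.i.d.~Gaussian matrices in~\cite{pv}. For such matrices, the part of each row orthogonal to the signal is independent of the observations, a fact exploited in~\cite{pvy}. Our resampling step is an approximate version of that idea.

Sparse recovery from 1-bit circulant measurements is treated in~\cite{djr,dm}. The works~\cite{mendelson,dms} show that circulant constructions embed general sets as well as Gaussian matrices do, up to logarithmic factors. The authors of~\cite{yu} observe that the shifts of a randomly signed vector with small $\ell_\infty$ norm are nearly orthogonal, and we also start from this observation.

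The result that we revisit is~\cite[Theorem~1]{lghj}, and we know of no other proof of it. Following~\cite{yu}, the argument there orthogonalizes the shifts, counts the signs that change in the process, and bounds the resulting cross terms one by one. This is done first for coordinate directions and then for general directions. Two chaining arguments over the generative model, and the results of~\cite{kmr,kw}, are then invoked.

\subsection{Contribution}

We compare probability laws instead of individual signs. This reduces the problem to one in which the observations are i.i.d.~and independent of the sensing matrix. The reduction needs no orthogonalization, no cross terms, and no case analysis of the noise. A single net of the generative model then completes the proof.

With adversarial noise, the reduced problem is settled by Hoeffding's inequality (Remark~\ref{rem:short}). Without it, the theorem allows no logarithmic slack in $m$, and we need a finer estimate (Proposition~\ref{prop:indep}). That estimate combines Maurey's sampling with Dudley's inequality, a combination familiar from~\cite{rv}. The only result on structured matrices that we quote is the restricted isometry theorem of~\cite{kmr}, which is also quoted in~\cite{lghj}.

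We also show that~\cite[Theorem~1]{lghj} needs a correction when $m=o(\log^2 n)$, and we determine its order.

\subsection{Notation}

We write $[N]=\{0,\ldots,N-1\}$. The Euclidean ball of radius $r$ in $\bbR^k$ is $B_2^k(r)$, the unit sphere of $\bbR^n$ is $\calS^{n-1}$, and $\be_j$ is the $j$-th standard basis vector. A Rademacher sequence consists of independent uniform signs. Positive constants $C,C',c$ may change between occurrences. They are absolute, except that in Theorem~\ref{thm:main} they may depend on the constants implied in its hypotheses.

\section{Problem Setup}

We work in the setting of~\cite{lghj}, with a somewhat more general noise model:
\begin{itemize}
\item The signal $\bx^*$ belongs to $\calK=G(B_2^k(r))$, where $G:B_2^k(r)\to\calS^{n-1}$ is $L$-Lipschitz.

\item The sensing matrix is $\bA=\tilde\bA\bD_{\bxi}$, where $\tilde A_{ij}=g_{j-i}$ for $i\in[m]$ and $j\in[n]$, with $m\le n$ and indices taken modulo $n$. Here $\bg\sim\calN(0,\bI_n)$, and $\bD_{\bxi}$ is the diagonal matrix of an independent Rademacher sequence $\bxi$. The row set $[m]$ is the one fixed in~\cite{lghj}; for other row sets, see Remark~\ref{rem:short}.

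\item With $\by=\bA\bx^*$, the observations are $b_i=\theta_i(y_i)$. The $\theta_i:\bbR\to\{-1,1\}$ are i.i.d.~random functions, independent of $(\bg,\bxi)$, such that for $g\sim\calN(0,1)$,
\[
\bbE[\theta_i(g)]=0,\qquad \bbE[\theta_i(g)g]=\lambda>0 .
\]
This covers both models of~\cite{lghj}, namely random bit flips and symmetric noise added before quantization. Note that $\lambda\le1$.

\item An adversary, who may know $\bA$, replaces $\bb$ by any $\tilde\bb\in\bbR^m$ with $\|\tilde\bb-\bb\|_2\le\varsigma\sqrt m$.

\item The estimate $\hat\bx$ is any maximizer of $\tilde\bb^T\bA\bx$ over $\bx\in\calK$.
\end{itemize}

\section{Main Results}

Throughout, we set
\[
\kappa=\max\Big\{1,\Big(\frac{\log^2 n}{m}\Big)^{1/4}\Big\}.
\]
The key step is the following lemma.

\begin{lemma}\label{lem:key}
Let $t\ge\max\{1,\log n\}$, let $T\subset\bbR^n$ be a fixed set with $|T|\le e^t$, and suppose that $\|\bx^*\|_\infty\le c/(m\sqrt t)$. With probability at least $1-Ce^{-t}-Ce^{-c\sqrt m}$,
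\begin{equation}\label{eq:key}
\Big|\frac1m\bb^T\bA\bv-\lambda\langle\bx^*,\bv\rangle\Big|\le C\kappa\sqrt{\frac tm}\,\|\bv\|_2\qquad\text{for all }\bv\in T.
\end{equation}
\end{lemma}

Applying it to one net of $\calK$ gives the recovery guarantee.

\begin{theorem}\label{thm:main}
For $\delta>0$, write $K=k\log\frac{Lr}{\delta}$ and $S=(\log^2 n)(\log^2K)$. Suppose that
\[
\delta=O\Big(\frac{\sqrt K}{\lambda\sqrt m}+\frac\varsigma\lambda\Big),\qquad Lr=\Omega(\delta n),\qquad \|\bx^*\|_\infty=O\Big(\frac1{mK}\Big).
\]
If $m\ge CK(1+\one(\varsigma>0)S)$, then with probability at least $1-Ce^{-K}-Ce^{-c\sqrt m}-\one(\varsigma>0)e^{-S}$,
\begin{equation}\label{eq:main}
\|\hat\bx-\bx^*\|_2\le C\Big(\frac{\kappa\sqrt K}{\lambda\sqrt m}+\frac\varsigma\lambda\Big).
\end{equation}
\end{theorem}

With $\kappa$ deleted, this is~\cite[Theorem~1]{lghj}. The two statements agree when $m=\Omega(\log^2n)$, which the hypotheses force if $\varsigma>0$ or $k=\Omega(\log n)$. For smaller $m$, the following result, proved in the appendix, shows that $\kappa$ is necessary.

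\begin{proposition}\label{prop:lower}
Let $n$ be large, let $s,m$ be integers with $\log n\le s\le m\le\log^2n$, and take $\theta_i=\sign$ and $\varsigma=0$. There exist $G,\bx^*,\delta$ satisfying the three displayed hypotheses of Theorem~\ref{thm:main}, with $K=\Theta(s)$, such that for every $\gamma\in(0,1]$,
\[
\bbP\Big(\|\hat\bx-\bx^*\|_2\ge c\min\big\{1,\gamma\kappa\sqrt{K/m}\big\}\Big)\ge ce^{-C\gamma^2\sqrt m}.
\]
\end{proposition}

\begin{remark}\label{rem:false}
In Proposition~\ref{prop:lower} we have $K=\Omega(\sqrt m)$, so the failure probability claimed in~\cite{lghj} is $e^{-\Omega(\sqrt m)}$. A small constant $\gamma$ therefore contradicts that claim whenever $s=o(m)$ and $m=o(\log^2n)$. The gap is in~\cite[Lemma~10]{lghj}, which reuses for a general direction $\bv$ an argument that needs off-diagonal covariances of order $1/m$. Distinct entries of $\bA\bv$ can have correlation of order one given $\bxi$.
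\end{remark}

\section{Proofs of Main Results}

We collect some general tools, and then prove Lemma~\ref{lem:key} and Theorem~\ref{thm:main} in turn.

\subsection{General Auxiliary Results}

\begin{lemma}\label{lem:tools}
The following hold for every $u>0$.
\begin{itemize}
\item[(a)] {\em (Hoeffding~\cite[Section~2.6]{vershynin})} If $X_i$ are independent and centered with sub-Gaussian norms $O(1)$, then $|\sum_iw_iX_i|\le C\|\bw\|_2\sqrt u$ with probability at least $1-2e^{-u}$.
\item[(b)] {\em (Concentration~\cite[Theorems~5.6 and~6.10]{blm})} If $\bzeta$ is standard Gaussian or Rademacher, and $f$ is convex and $\sigma$-Lipschitz, then $f(\bzeta)\le\bbE f(\bzeta)+C\sigma\sqrt u$ with probability at least $1-e^{-u}$.
\item[(c)] {\em (Dudley~\cite[Section~8.1]{vershynin})} A finite centered Gaussian process has expected maximum at most $C\int_0^\infty\sqrt{\log N(a)}\,\mathrm{d}a$, where $N(a)$ is its covering number at radius $a$ in $L_2$.
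\item[(d)] {\em (Decoupling~\cite[Theorem~1]{dlp})} For independent Rademacher sequences $\beps,\beps'$ and vectors $\bu_{ij}$ in a normed space, $\bbP(\|\sum_{i\ne j}\epsilon_i\epsilon_j\bu_{ij}\|\ge Cu)\le C\,\bbP(\|\sum_{i\ne j}\epsilon_i\epsilon'_j\bu_{ij}\|\ge u)$.
\end{itemize}
\end{lemma}

\begin{lemma}[{\cite[Theorem~4.1]{kmr}}]\label{lem:rip}
Let $\bPhi$ consist of $M$ fixed rows of an $N\times N$ circulant matrix with a standard Gaussian or Rademacher generator. If $2\le s\le N$ and $M\ge Cs\max\{(\log^2s)(\log^2N),u\}$, then with probability at least $1-e^{-u}$, we have $\|\bPhi\bx\|_2\le\sqrt{2M}\|\bx\|_2$ for all $s$-sparse $\bx$.
\end{lemma}

On this event, every $\bx\in\bbR^N$ satisfies
\begin{equation}\label{eq:rip}
\|\bPhi\bx\|_2\le\sqrt{2M}\big(\|\bx\|_2+\|\bx\|_1/\sqrt s\big).
\end{equation}
Indeed, sort the entries of $\bx$ by decreasing magnitude into groups of $s$. The $\ell_2$ norm of each group after the first is at most $1/\sqrt s$ times the $\ell_1$ norm of the preceding one.

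Our last tool is the standard second-moment comparison of two measures.

\begin{lemma}\label{lem:change}
Let $\mu=\calN(0,\bSigma)$ and $\nu=\calN(0,\bI_m)$, where $\|\bSigma-\bI_m\|_\rmF\le\frac13$. Then $\mu(B)^2\le2\nu(B)$ and $\nu(B)^2\le2\mu(B)$ for every Borel set $B$.
\end{lemma}
\begin{proof}
Let $1+\sigma_i$ be the eigenvalues of $\bSigma$. Whenever $\sum_i\sigma_i^2\le\frac14$, integrating in an eigenbasis gives
\[
\int\Big(\frac{\mathrm{d}\mu}{\mathrm{d}\nu}\Big)^2\mathrm{d}\nu=\prod_i(1-\sigma_i^2)^{-1/2}\le\Big(1-\sum_i\sigma_i^2\Big)^{-1/2}\le2,
\]
and Cauchy--Schwarz yields the first inequality. The second follows after the change of variables $\bSigma^{-1/2}$, because $\|\bSigma^{-1}-\bI_m\|_\rmF\le\frac12$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

\textbf{Overview of the proof}: Given $\bxi$, the vector $\by$ depends only on an $m$-dimensional projection of $\bg$. Resampling this projection makes the matrix conditionally independent of $\by$, and barely changes its action on the relevant directions orthogonal to $\bx^*$. Lemma~\ref{lem:change} then lets us replace $\by$ by a standard Gaussian vector. What remains is a statement about independent signs, Proposition~\ref{prop:indep} below.

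\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $T'$ consist of the normalized nonzero projections of the points of $T$ onto the orthogonal complement of $\bx^*$. By linearity, it suffices to prove~\eqref{eq:key} for $\bv\in T'\cup\{\bx^*\}$. Write $\bA\bv=\bW_\bv\bg$, where $\bW_\bv(i,l)=\xi_{l+i}v_{l+i}$, and set $\bW=\bW_{\bx^*}$ and $\bSigma=\bW\bW^T$.

\textbf{Near-orthogonality}: The $(i,i')$ entry of $\bW_\bv\bW^T$ is $\sum_j\xi_j\xi_{j+d}v_jx^*_{j+d}$, where $d=i'-i$. For $d=0$, this is $\langle\bv,\bx^*\rangle$. For $d\neq0$, color the indices with three colors so that $j$ and $j+d$ always differ in color. Within a color class, the products $\xi_j\xi_{j+d}$ are independent signs, and their coefficients have $\ell_2$ norm at most $\|\bx^*\|_\infty$. Apply Lemma~\ref{lem:tools}(a) with $u=4t$, and take a union bound over at most $2m^2e^t\le 2e^{3t}$ entries. We obtain an event $\calE$, determined by $\bxi$ and of probability at least $1-Ce^{-t}$, on which
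\begin{equation}\label{eq:orth}
\|\bW_\bv\bW^T-\langle\bv,\bx^*\rangle\bI_m\|_\rmF\le Cm\|\bx^*\|_\infty\sqrt t\le\tfrac13\qquad\text{for all }\bv\in T'\cup\{\bx^*\}.
\end{equation}
In particular, $\|\bSigma-\bI_m\|_\rmF\le\frac13$ on $\calE$.

\textbf{Resampling}: Let $\bP$ be the orthogonal projection onto the row space of $\bW$, let $\bg''$ be a fresh copy of $\bg$, and set
\[
\bg'=(\bI_n-\bP)\bg+\bP\bg''.
\]
Given $\bxi$, the vector $\bg'$ is standard Gaussian and independent of $\by=\bW\bP\bg$. Let $\bA'$ be the sensing matrix generated by $(\bg',\bxi)$, so that $(\bA-\bA')\bv=\bW_\bv\bP(\bg-\bg'')$. On $\calE$, we have $\|\bW_\bv\bP\|_\rmF=\|\bW_\bv\bW^T\bSigma^{-1/2}\|_\rmF\le1$ for $\bv\in T'$. Hence, by Lemma~\ref{lem:tools}(b) with $u=2t$, with conditional probability at least $1-e^{-t}$,
\begin{equation}\label{eq:resample}
|\bb^T(\bA-\bA')\bv|\le\sqrt m\,\|(\bA-\bA')\bv\|_2\le C\sqrt{mt}\qquad\text{for all }\bv\in T'.
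\end{equation}

\textbf{Changing the measure}: It remains to bound the probability of $\calB\cap\calE$, where
\[
\calB=\Big\{|\bb^T\by-m\lambda|>C\sqrt{mt}\Big\}\cup\Big\{\max_{\bv\in T'}|\bb^T\bA'\bv|>C\kappa\sqrt{mt}\Big\}.
\]
This event is determined by $\by$ and $(\bxi,\bg',(\theta_i))$. Given the latter, $\by\sim\calN(0,\bSigma)$. Let $\bbQ$ be the law under which $\by$ is instead an independent standard Gaussian vector, still with $b_i=\theta_i(y_i)$. Lemma~\ref{lem:change}, applied conditionally, and Jensen's inequality give
\[
\bbP(\calB\cap\calE)\le\sqrt{2\,\bbQ(\calB)}.
\]
Under $\bbQ$, the products $b_iy_i$ are i.i.d.~and sub-Gaussian with mean $\lambda$, and $\bb$ is a Rademacher sequence independent of $\bA'$. Also, $n\ge\|\bx^*\|_\infty^{-2}\ge2m$. Lemma~\ref{lem:tools}(a) and Proposition~\ref{prop:indep} thus give $\bbQ(\calB)\le Ce^{-2t}+Ce^{-c\sqrt m}$. Together with~\eqref{eq:resample}, this proves the lemma.
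\end{proof}

We now turn to the estimate for independent signs.

\begin{proposition}\label{prop:indep}
Let $n\ge2m$, let $\beps\in\{-1,1\}^m$ be a Rademacher sequence independent of $(\bg,\bxi)$, and let $T$ be a fixed set of at most $e^t$ unit vectors. With probability at least $1-2e^{-2t}-Ce^{-c\sqrt m}$, we have $|\beps^T\bA\bv|\le C\kappa\sqrt{mt}$ for all $\bv\in T$.
\end{proposition}

\begin{proof}
We may assume that $m$ is large. Set $\bz=\tilde\bA^T\beps/\sqrt m$, so that $\beps^T\bA\bv=\sqrt m\langle\bD_{\bxi}\bv,\bz\rangle$. For $0\le l<n/m$, let $\bz_l=(z_{lm},\ldots,z_{lm+m-1})$, with indices modulo $n$. Given $\beps$, each block $\bz_l$ is centered Gaussian with covariance $\bI_m+\bH$, where
\[
\bH(j,j')=h_{j-j'},\qquad \bh=\frac1m\sum_{i\ne i'}\epsilon_i\epsilon_{i'}\be_{i-i'}\in\bbR^{\mathbb Z}.
\]
With $*$ denoting convolution on $\mathbb Z$, the variance of $\langle\bx,\bz_l\rangle$ is $\|\bx\|_*^2:=\bx^T(\bI_m+\bH)\bx=\|\beps*\bx\|_2^2/m$.

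\textbf{Two properties of $\beps$}: We claim that with probability at least $1-Ce^{-c\sqrt m}$,
\begin{align}
\|\beps*\bx\|_2&\le C\sqrt m\big(\|\bx\|_2+m^{-1/4}\|\bx\|_1\big)\quad\text{for all }\bx\in\bbR^{2m},\label{eq:p1}\\
\|\bh\|_4&\le Cm^{-1/4}.\label{eq:p2}
\end{align}
Let $\bzeta$ consist of $2m$ fresh signs. Then $\beps*\bx$ is the average of the cyclic convolutions, of length $3m$, of $\bx$ with the Rademacher sequences $(\beps,\bzeta)$ and $(\beps,-\bzeta)$. So~\eqref{eq:p1} follows from~\eqref{eq:rip} with $M=N=3m$, $s=\lceil\sqrt m\rceil$ and $u=c\sqrt m$.

For~\eqref{eq:p2}, by Lemma~\ref{lem:tools}(d) it suffices to show that $\|\beps*\beps'\|_4\le Cm^{3/4}$ with the stated probability, where $\beps'$ is an independent copy of $\beps$. Fix $\beps$ satisfying~\eqref{eq:p1}. The right side of~\eqref{eq:p1} is at most $C\sqrt m\|\bx\|_{4/3}$. By duality, the convex function $\bw\mapsto\|\beps*\bw\|_4$ on $\bbR^m$ is therefore $C\sqrt m$-Lipschitz. Since $\bbE\|\beps*\beps'\|_4^4\le2m\cdot3m^2$, Lemma~\ref{lem:tools}(b) with $u=\sqrt m$ proves the claim. From now on, we fix $\beps$ satisfying~\eqref{eq:p1} and~\eqref{eq:p2}.

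\textbf{Covering the sparse vectors}: For $1\le s\le m$, let $U_s$ be the set of $s$-sparse unit vectors in $\bbR^m$. We claim that for each $a\ge1$,
\begin{equation}\label{eq:cover}
U_s\text{ splits into at most }\exp(Csa^{-8/3})\text{ classes of }\|\cdot\|_*\text{-diameter at most }Ca.
\end{equation}
Let $q=\lfloor s^{3/2}m^{-1/2}a^{-4}\rfloor\le m$. Each $\bx\in U_s$ has $\|\bx\|_1\le\sqrt s$, so it is the mean of a random vector $\bY$ with values in $\{\mathbf 0\}\cup\{\pm\sqrt s\,\be_j:j\in[m]\}$. If $q\ge1$, the average $\bar\bY$ of $q$ independent copies satisfies, by expanding fourth moments coordinatewise,
\[
\bbE\|\bH(\bx-\bar\bY)\|_4^4\le Cq^{-2}\,\bbE\|\bH\bY\|_4^4\le Cq^{-2}s^2\|\bh\|_4^4.
\]
Thus some value $\bff$ of $\bar\bY$ satisfies
\[
\|\bH(\bx-\bff)\|_4\le C\sqrt{s/(q+1)}\,\|\bh\|_4\le Ca^2s^{-1/4}.
\]
If $q=0$, the same bound holds with $\bff=\mathbf 0$. Classify the points of $U_s$ by their $\bff$. Two points in one class satisfy
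\[
\|\bx-\bx'\|_*^2\le4+\|\bx-\bx'\|_{4/3}\|\bH(\bx-\bx')\|_4\le4+2s^{1/4}\cdot Ca^2s^{-1/4}\le C'a^2.
\]
The number of classes is at most $\binom{2m+q}{q}\le\exp(Cq^{2/3}m^{1/3})\le\exp(Csa^{-8/3})$, which proves~\eqref{eq:cover}.

For $s>\sqrt m$, let $N_s$ contain one point from each class for $a=1$. For $s\le\sqrt m$, let $N_s=\{\mathbf 0\}$. By~\eqref{eq:cover} and~\eqref{eq:p1}, respectively, every point of $U_s$ is within $\|\cdot\|_*$-distance $C$ of $N_s$. Since $\int_1^\infty a^{-4/3}\,\mathrm{d}a<\infty$, Lemma~\ref{lem:tools}(c) gives $\bbE\max_{\bp\in N_s}\langle\bp,\bz_l\rangle\le C\sqrt s$. Moreover, $\|\bp\|_*^2\le Cs/\sqrt m$ on $N_s$ by~\eqref{eq:p1}. Apply Lemma~\ref{lem:tools}(b) with $u=\sqrt m+2\log n\le3\kappa^2\sqrt m$, and take a union bound over $s$ and $l$. It follows that the event
\[
\calG=\big\{\langle\bp,\bz_l\rangle\le C\kappa\sqrt s\ \text{ for all }s,\ l\text{ and }\bp\in N_s\big\},
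\]
which is determined by $\bg$, has probability at least $1-e^{-\sqrt m}$.

\textbf{Vectors without small entries}: Let $\bx\in\bbR^n$ be a fixed vector whose nonzero entries have magnitude at least one. Cut it into blocks $\bx_l\in\bbR^m$, padding the last with zeros. A nonzero block has $s_l\le\|\bx_l\|_2^2$ nonzero entries, and equals $\|\bx_l\|_2(\bp_l+\bp_l')$ with $\bp_l\in N_{s_l}$ and $\|\bp_l'\|_*\le C$. Hence, on $\calG$,
\[
\langle\bx,\bz\rangle\le C\kappa\|\bx\|_2^2+\sum_l\|\bx_l\|_2\langle\bp_l',\bz_l\rangle.
\]
The last sum is centered Gaussian. Each $g_j$ enters at most four blocks $\bz_l$, so its variance is at most $4\sum_l\|\bx_l\|_2^2\|\bp_l'\|_*^2\le C\|\bx\|_2^2$. Consequently,
\begin{equation}\label{eq:mgf}
\bbE\big[\one_\calG\,e^{\langle\bx,\bz\rangle/\kappa}\big]\le e^{C\|\bx\|_2^2}.
\end{equation}

\textbf{General vectors}: Given $\bw\in\bbR^n$, let $\bX$ have fresh independent symmetric entries, with $|X_j|=\max\{|w_j|,1\}$ with probability $\min\{w_j^2,1\}$, and $X_j=0$ otherwise. For $|w|\le1$ and real $z$, the power series of $\cosh$ gives $\cosh(wz)\le1+w^2(\cosh z-1)$. Thus $\bbE e^{\xi_jw_jz}\le\bbE e^{X_jz}$ for all $j$ and $z$, and~\eqref{eq:mgf} yields
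\[
\bbE\big[\one_\calG\,e^{\langle\bD_{\bxi}\bw,\bz\rangle/\kappa}\big]\le\bbE\big[\one_\calG\,e^{\langle\bX,\bz\rangle/\kappa}\big]\le\prod_j\bbE e^{CX_j^2}\le e^{C'\|\bw\|_2^2}.
\]
Taking $\bw=\pm\sqrt t\,\bv$, Markov's inequality bounds the probability of $\calG\cap\{|\langle\bD_{\bxi}\bv,\bz\rangle|>(C'+3)\kappa\sqrt t\}$ by $2e^{-3t}$. A union bound over $T$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

The adversarial term requires an upper bound on $\|\bA\bv\|_2$. We derive it by the splitting argument of~\cite{al}.

\begin{lemma}\label{lem:norm}
Let $t\ge2$, and let $T\subset\bbR^n$ be fixed with $|T|\le e^t$. If $m\ge Ct\max\{(\log^2t)(\log^2n),u\}$, then with probability at least $1-e^{-2t}-e^{-u}$, we have $\|\bA\bv\|_2\le C\sqrt m\|\bv\|_2$ for all $\bv\in T$.
\end{lemma}
\begin{proof}
Condition on $\tilde\bA$ satisfying~\eqref{eq:rip} with $s=\lceil t\rceil$. Write a unit vector $\bv$ as $\bv'+\bv''$, where $\bv'$ retains the $s$ entries of largest magnitude. Then $\|\bA\bv'\|_2\le C\sqrt m$ and $\|\bv''\|_\infty\le1/\sqrt s$. By~\eqref{eq:rip}, the convex function $\bxi\mapsto\|\tilde\bA\bD_{\bxi}\bv''\|_2$ is $C\sqrt{m/s}$-Lipschitz, and its second moment is $\sum_j(v_j'')^2\|\tilde\bA\be_j\|_2^2\le Cm$. By Lemma~\ref{lem:tools}(b), it exceeds $C'\sqrt m$ with probability at most $e^{-3t}$. Take a union bound over $T$.
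\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $m$ is large, and hence so are $n$, $Lr/\delta$ and $K$. The image under $G$ of a $\frac{\delta}{Ln}$-net of $B_2^k(r)$ is a $\frac\delta n$-net $\calK_0$ of $\calK$, and we can take $|\calK_0|\le(1+2Lrn/\delta)^k$. Since $n=O(Lr/\delta)$, the choice $t=CK$ gives $|\calK_0|\le e^t$ and $t\ge\log n$. As $K$ is large, we also have $\|\bx^*\|_\infty\le c/(m\sqrt t)$. Define
\[
\Delta(\bv)=\frac1m\tilde\bb^T\bA\bv-\lambda\langle\bx^*,\bv\rangle,\qquad\eta=\kappa\sqrt{K/m}+\varsigma.
\]
Apply Lemma~\ref{lem:key} to $T=\calK_0-\bx^*$. If $\varsigma>0$, also apply Lemma~\ref{lem:norm} with $u=S$, and use $|(\tilde\bb-\bb)^T\bA\bv|\le\varsigma\sqrt m\|\bA\bv\|_2$. With the stated probability, this gives $\Delta(\bv)\le C\eta\|\bv\|_2$ for all $\bv\in T$. In addition, $\|\bA\|_{2\to2}\le\|\bg\|_1\le Cn$ with probability at least $1-e^{-n}$, by Lemma~\ref{lem:tools}(b).

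Choose $\bu\in\calK_0$ with $\|\hat\bx-\bu\|_2\le\delta/n$. Then $\Delta(\hat\bx-\bu)\le C(1+\varsigma)\delta/\sqrt m+\delta/n\le C'\eta\delta$. Since $\hat\bx$ and $\bx^*$ are unit vectors and $\tilde\bb^T\bA(\hat\bx-\bx^*)\ge0$, we obtain
\[
\frac\lambda2\|\hat\bx-\bx^*\|_2^2\le\Delta(\hat\bx-\bx^*)=\Delta(\bu-\bx^*)+\Delta(\hat\bx-\bu)\le C\eta\big(\|\hat\bx-\bx^*\|_2+\delta\big).
\]
As $\delta=O(\eta/\lambda)$, this implies~\eqref{eq:main}.
\end{proof}

\begin{remark}\label{rem:short}
Proposition~\ref{prop:indep} is needed only when $\varsigma=0$ and $m<K^2$. Indeed, once $\|\bA'\bv\|_2\le C\sqrt m$ on $T'$, the second event in $\calB$ has $\bbQ$-probability at most $2e^{-2t}$ by Hoeffding's inequality, even with $\kappa$ replaced by $1$. This norm bound is available in two cases:
\begin{itemize}
\item If $m\ge CKS$, it follows from Lemma~\ref{lem:norm}, which contributes $Ce^{-S/2}$ to the final failure probability.
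\item If $m\ge K^2$, we argue as in~\cite{vybiral}. The norm $\|\bW_\bv\|_{2\to2}$ is at most the largest modulus of the $n$ Fourier sums of $\bD_{\bxi}\bv$. Lemma~\ref{lem:tools}(a) bounds these by $C\sqrt t$, and then Lemma~\ref{lem:tools}(b) gives $\|\bA'\bv\|_2\le\sqrt m+Ct$ on $T'$, with total failure probability $Ce^{-2t}$.
\end{itemize}
In both cases, the proof applies to any fixed set of $m$ rows. It is remarked in~\cite{lghj} that the row set is immaterial throughout. Outside these two cases, we prove the theorem only for the row set $[m]$ adopted there.
\end{remark}

\section{Conclusion and Future Work}

Resampling and a change of measure reduce 1-bit CS with a randomly signed partial Gaussian circulant matrix to a problem with independent signs. This gives the i.i.d.~Gaussian error rate for generative priors when $m=\Omega(\log^2n)$, and the optimal correction at the same confidence level for smaller $m$. It would be interesting to extend Proposition~\ref{prop:indep} to arbitrary row sets.

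\appendices
\section{Proof of Proposition~\ref{prop:lower}}

\textbf{The model}: Let $\bx^*$ be the normalized indicator of $[\lfloor n/2\rfloor]$. For $1\le l\le\sqrt n$, let $J_l=\lfloor n/2\rfloor+2ml+[s]$. Let $V$ be the set of vectors that have entries $\pm1/\sqrt s$ on one $J_l$ and vanish elsewhere. Take $k=L=1$, $r=\pi|V|$ and $\delta=1/n$. Let $G$ traverse the great circles $\phi\mapsto\bx^*\cos\phi+\bv\sin\phi$, for $\bv\in V$, one after another at unit speed. Then $K=\log(\pi n|V|)=\Theta(s)$, and the three hypotheses hold for large $n$.

On the circle through $\bv$, the objective divided by $m$ is $\alpha\cos\phi+\beta_\bv\sin\phi$, where $\alpha=\|\by\|_1/m$ and $\beta_\bv=\bb^T\bA\bv/m$. With $\beta=\max_{\bv\in V}|\beta_\bv|$, every maximizer therefore satisfies
\begin{equation}\label{eq:angle}
\|\hat\bx-\bx^*\|_2\ge|\sin\phi|=\frac{\beta}{\sqrt{\alpha^2+\beta^2}}.
\end{equation}

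\textbf{Biased observations}: Let $\bar b=\frac1m\sum_ib_i$, and consider the event $\mathcal F=\{\bar b\ge\gamma m^{-1/4},\ \alpha\le2\}$. For a standard Gaussian $\by$, signs and magnitudes are independent. Markov's inequality for $\alpha$, and the binomial tail bound $\bbP(\bar b\ge a)\ge ce^{-Cma^2}$ for $a\in[0,1]$, then give $\mathcal F$ probability at least $ce^{-C\gamma^2\sqrt m}$. By~\eqref{eq:orth} with $t=\log n$, we have $\|\bSigma-\bI_m\|_\rmF\le\frac13$ with probability at least $\frac12$. The second inequality of Lemma~\ref{lem:change} now gives $\bbP(\mathcal F)\ge ce^{-C\gamma^2\sqrt m}$ for the true law of $\by$, with new constants.

\textbf{A spurious direction}: The vector equal to $\bxi/\sqrt s$ on $J_l$ and zero elsewhere belongs to $V$, so
\[
\beta\ge\max_lZ_l,\qquad Z_l=\frac1{m\sqrt s}\sum_{j\in J_l}\sum_{i\in[m]}b_ig_{j-i}.
\]
The $Z_l$ involve disjoint sets of entries of $\bg$, none of which enters $\by$. Given $\by$, they are thus i.i.d.~centered Gaussians. Each involves fewer than $2m$ entries, with coefficients summing to $\sqrt s\,\bar b$, so its variance is at least $s\bar b^2/(2m)$. Hence, on $\mathcal F$, with conditional probability at least $\frac12$,
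\[
\beta\ge c\,\bar b\sqrt{\frac{s\log n}{m}}\ge c\gamma\kappa\sqrt{\frac sm}.
\]
Substituting this and $\alpha\le2$ into~\eqref{eq:angle} proves the proposition. \qed

\end{document}
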